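# Limits of Connectivity-Guided Sparsification: A Tight Conditional Lower Bound for k-FWL on Sparse Graphs with Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks based on the $k$-FWL test model all interactions among $k+1$ nodes, and the test itself runs in $O(n^{k+1}\log n)$ time. Connectivity-guided sparsification lowers this cost for $k=2$ by cutting the graph at small separators, and its extension to higher orders has been posed as future work. We prove that for every $k\ge15$, **no algorithm decides $k$-FWL equivalence in time $O(n^{k+1-\varepsilon})$**, unless the 3-uniform hyperclique hypothesis fails. The bound holds on unlabeled graphs of maximum degree three and treewidth at most $n^\delta$, for any $\delta>0$. It also holds for computing the stable partition of a single graph. Under this hypothesis, the exponent of the 1990 algorithm of Immerman and Lander is therefore optimal. The proof stores an arbitrary hypergraph in a graph behind *bilinear masks*, so that $k$-FWL detects a large clique if one exists and otherwise learns nothing about the hyperedges.

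## 1 Introduction

The Folklore Weisfeiler–Leman hierarchy is the usual measure of expressivity for higher-order graph neural networks (HOGNNs). Its $k$-th level updates $n^k$ tuples through $n^{k+1}$ interactions. Immerman and Lander (1990) showed how to reach the stable coloring in $O(n^{k+1}\log n)$ time.

Many of these interactions appear unnecessary on sparse inputs. Co-Sparsify (Chen et al. 2025) keeps the 3-node interactions of 2-FWL only inside biconnected components, with the goal of matching 2-FWL exactly. A sequel cuts further, at separation pairs (Chen et al. 2026). The first paper names higher orders, where the cost is most severe, as the next target. This raises a question about every possible method: **can sparsity and small separators lower the exponent of $k$-FWL while leaving its distinguishing power unchanged?**

We show that, under a standard hypothesis, they cannot once $k\ge15$.

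Evaluating a $k$-FWL layer on arbitrary features resembles counting hypercliques, but that resemblance does not give a lower bound. An algorithm need not evaluate the layer, because it only has to decide which inputs receive equal colors. When a hard instance is written directly into a graph, its irregularities usually give all nodes different colors, and the decision becomes easy. A reduction needs graphs that contain arbitrary data and still look alike to $k$-FWL.

Our key observation is that **a bilinear form can hide arbitrary data from $k$-FWL, provided that the data read only half of the coordinates of each node.** We split a hyperclique instance into fifteen pieces, each reading a different half, and mask each piece separately. The masks cancel in the one $(k+1)$-node interaction that combines all the pieces.

The paper makes three contributions:

- We prove an $n^{k+1-o(1)}$ lower bound for $k$-FWL equivalence for all $k\ge15$, under the 3-uniform hyperclique hypothesis (Theorem 6). It applies to arbitrary randomized algorithms.
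- The bound holds at maximum degree three and treewidth $n^\delta$, even with the promise that inequivalent inputs are separated within $O(\log n)$ rounds.
- We give an unconditional construction that turns all balanced local functions of the same shape into $k$-FWL-equivalent graphs (Lemma 4).

## 2 Preliminaries

**Notation.** Graphs are finite, simple and undirected. For a vector $x\in\mathbb F^X$ and $S\subseteq X$, we write $x|_S$ for its restriction. We omit the restriction when applying a function to a longer vector or adding a longer vector.

**Graph Connectivity.** We measure separator size by treewidth. In a graph of treewidth $w$, every subgraph has a balanced separator of at most $w+1$ nodes.

**The $k$-FWL Test.** For $k\ge2$, each tuple $\bar u\in V^k$ starts with its equality and adjacency pattern as its color. One round computes
$$\chi^{(t+1)}(\bar u)=\Big(\chi^{(t)}(\bar u),\ \big\{\!\!\big\{\big(\chi^{(t)}(\bar u[w/1]),\dots,\chi^{(t)}(\bar u[w/k])\big): w\in V\big\}\!\!\big\}\Big),$$
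where $\bar u[w/i]$ replaces entry $i$ by $w$. Two graphs are *$k$-FWL equivalent* if their color multisets agree in every round.

**Expressive Power.** Let $\mathsf C^{k+1}$ be first-order logic with counting quantifiers and $k+1$ variables. The *bijective game* on two graphs of equal order uses $k+1$ pairs of pebbles. In each move, Spoiler picks up a pair, Duplicator announces a bijection between the node sets, and Spoiler places the pair on a node and its image. Duplicator wins if the pebbles always define a partial isomorphism. We use two standard facts (Cai, Fürer, and Immerman 1992; Hella 1996).

- **(F1)** If Duplicator wins from the empty position, the graphs are $k$-FWL equivalent. If she wins from a pair of $k$-tuples, these tuples have the same stable color.
- **(F2)** If a $\mathsf C^{k+1}$ formula of quantifier rank $t$ separates two graphs, or two $k$-tuples, then $k$-FWL separates them within $t$ rounds.

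**Problem Setup.** An *$s$-clique* in an $r$-uniform hypergraph is a set of $s$ vertices whose $r$-subsets are all hyperedges. We assume the following (Lincoln, Vassilevska Williams, and Williams 2018).

> **3-uniform hyperclique hypothesis.** For all $s>3$ and $\varepsilon>0$, no randomized algorithm detects an $s$-clique in a $\nu$-vertex 3-uniform hypergraph in time $O(\nu^{s-\varepsilon})$.

That paper shows that a refutation would solve Max-3-SAT on $N$ variables in time $O((2-\varepsilon')^N)$ for some $\varepsilon'>0$.

## 3 Related Work

**Efficient HOGNNs.** PPGN realizes 2-FWL through matrix products (Maron et al. 2019). Local variants restrict aggregation to neighbors (Morris, Rattan, and Mutzel 2020), and local 2-FWL is strictly weaker than the full test (Zhang et al. 2023). Kiefer and Neuen (2022) show that 2-FWL detects cut nodes and separation pairs. Chen et al. (2025, 2026) use these separators to decide which interactions to compute.

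**Complexity of $k$-FWL.** Equivalence is complete for polynomial time (Grohe 1999). It is EXPTIME-complete when $k$ is part of the input, even at degree three (OpenAI 2026a). For large fixed $k$, it requires deterministic time $n^{\Omega(k)}$ (OpenAI 2026b). A later preprint (arXiv:2612.37711) gives an unconditional lower bound that almost matches the Immerman–Lander bound.

**Origins of the Construction.** Our parity gadgets are those of Cai, Fürer, and Immerman (1992), over a larger field. Sharing their variables among many copies is in the spirit of compressed CFI graphs (Grohe et al. 2023). Spreading the variables of a constraint problem over connected parts of a fixed template follows Marx (2010). The masks have the shape of Maiorana–McFarland bent functions, $\langle x,x'\rangle+\varphi(x)$ with $\varphi$ arbitrary (McFarland 1973).

**Our Position in the Literature.** We know of no earlier lower bound for $k$-FWL equivalence, conditional or not, that reaches the exponent $k+1$. Unlike the time bounds above, ours needs a hypothesis. In return it determines the exponent exactly, covers randomized algorithms, and holds on graphs with small separators.

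## 4 Method

We give the construction and proof sketches here. Complete proofs are in Appendix A.

Fix constants $r\ge2$, $g=2^{r+1}$, $k\ge g-1$, $m\ge g^3$ and $d=gm$. The main case is $r=3$. Let $\mathbb F$ be the field with $q=2^b$ elements. Since it has characteristic two, we never need signs.

### 4.1 Masking Principle

There are $k+1$ *parties* $0,\dots,k$. Party $j$ owns a set $X_j$ of $d$ *coordinates*, divided into $g$ groups of size $m$. Let $X$ be the disjoint union of the $X_j$, and write $x_j=x|_{X_j}$.

Let $I=\{1,\dots,g-1\}$, and let $(f_i)_{i\in I}$ list the nonzero linear forms on $\mathbb F_2^{r+1}$. Every group has a *type* in $\mathbb F_2^{r+1}$, which its coordinates inherit:

- A party $j\notin I$ has one group of each type.
- A party $j\in I$ has two groups of each type $u$ with $f_j(u)=1$.

Let $D_i$ be the set of coordinates whose type lies in $\ker f_i$. Two properties are immediate.

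- **(D1)** $D_i\cap X_i=\emptyset$, and $|D_i\cap X_j|=d/2$ for $j\ne i$.
- **(D2)** Any $r$ coordinates, together with all coordinates of type $0$, lie in a common $D_i$.

**Lemma 1 (Cancelling Masks).** *For distinct parties $j,l$ and $i\in I\setminus\{j,l\}$, there are matrices $M_i^{jl}=(M_i^{lj})^{\top}\in\mathbb F^{X_j\times X_l}$, computable in time $O(q^d)$, such that:*

- **(M1)** $\sum_i M_i^{jl}=0$.
- **(M2)** *If $\Delta\in\mathbb F^{X_j}$ is nonzero somewhere on $D_i$, then $\Delta^{\top}M_i^{jl}$ is nonzero somewhere on $X_l\setminus D_i$.*
- **(M3)** *If $\Delta\ne0$, then $\zeta\mapsto(\Delta^{\top}M_i^{jl}\zeta)_{i\in I\setminus\{j,l\}}$ maps $\mathbb F^{X_l}$ onto the vectors with sum zero.*

*Proof sketch.* For suitable pairs $i,i'$, we add the same block permutation matrix to $M_i^{jl}$ and $M_{i'}^{jl}$. Weighting the pairs by distinct powers of an element of a large extension field makes every nonconstant linear combination invertible. ∎

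We set $M_i^{jl}=0$ whenever $i,j,l$ are not distinct.

A *local function* is a sum $\Phi:\mathbb F^X\to\mathbb F$ of a constant number of *terms*. Each term is an arbitrary function of a *scope* $Z$ with $|Z|\le r+1$, and comes with an index $i\in I$ such that $Z\subseteq D_i$. Two local functions have the same *shape* if their lists of scopes and indices coincide.

We call $\Phi$ *balanced* if, for every party $j$ and every assignment outside $X_j$, it takes each value exactly $q^{d-1}$ times as $x_j$ varies.

### 4.2 Template Construction

The shape of $\Phi$ determines a *template* graph of constant size. We say "vertex" for the template and "node" for the final graph.

**Hubs and tunnels.** The template has a clique of *hubs* $h_0,\dots,h_k$, one per party. For each $i\in I$ it also has a *tunnel*: a grid with one row for each party $j\ne i$, whose rows are paths and whose columns are cliques. Row $j$ continues by one more edge to $h_j$, so these $k$ hubs act as the tunnel's final column. Each vertex belongs to the party of its row. Edges along rows are *row edges*, and all others are *clique edges*.

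**Terms and charges.** Tunnel $i$ processes the following terms in order.

1. The *mask terms* $M_i^{jl}[c,c']\,x_cx_{c'}$, with scope $\{c,c'\}$, for all $j<l$ different from $i$ and all $c\in X_j$, $c'\in X_l$.
2. The *data terms*, which are the terms of $\Phi$ with index $i$.

Each term receives three consecutive columns. A vertex $v$ in the first two has $Z(v)$ equal to the term's scope. Vertices in the third column, and hubs, have $Z(v)=\emptyset$.

One vertex in the first of the three columns has the term as its *charge* $\mu_v$. It lies in row $j$ for the mask term above, and in row $0$ for a data term. All other charges are zero. If $F_i$ is the sum of the charges in tunnel $i$, then (M1) gives
$$\sum_{i\in I}F_i=\Phi. \tag{1}$$

**Cells.** For a vertex $v$ of party $j$, put $S(v)=X_j\cup Z(v)$, and let $E(v)$ be its set of edges. Note that $k\le|E(v)|\le2k$. For $e=vw$, put $S(e)=S(v)\cap S(w)$ and $Z(e)=Z(v)\cap Z(w)$. The *cell* of $v$ is
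$$K_v=\Big\{(a,\xi)\in\mathbb F^{S(v)}\times\mathbb F^{E(v)}:\ \sum_{e\in E(v)}\xi_e=\mu_v(a)\Big\}.$$
We call $a$ the *address* of an element and $(a|_{S(e)},\xi_e)$ its *label* on $e$. Elements of adjacent cells *match* if their labels on the common edge agree.

### 4.3 Degree-Three Realization

We turn the cells into an unlabeled graph $G_\Phi$ whose nodes are arranged in *levels*. Write cell elements as bit strings.

**Chains.** For every $v$ and $e\in E(v)$, build a chain of levels that starts with a copy of $K_v$. Each later level is the image of the previous one under the deletion of at most one bit, and every node is joined to its image. There are two phases.

1. Delete the bits of $\xi_{e'}$ for all $e'\ne e$, one edge after another.
2. If $e$ is a row edge, delete the bits of the coordinates in $S(v)\setminus S(e)$. If $e$ is a clique edge and $v$ belongs to party $j$, scan the bits of $a|_{X_j}$ from last to first. Use one level per bit, and delete the bit unless its coordinate lies in $S(e)$.

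The last level consists of the labels on $e$.

**Connections.** For $e=vw$, join equal labels in the last levels of the chains $(v,e)$ and $(w,e)$. For each element of $K_v$, join its $|E(v)|$ copies by a path, using a fixed order of $E(v)$. We identify the element with its first copy.

**Marking the levels.** Number the levels by distinct positive integers. Replace every edge $uu'$ by a path $u,p,p',u'$. Attach pendant paths to $p$ and $p'$ whose lengths are the level numbers of $u$ and $u'$, respectively.

**Lemma 2 (Sparsity and Separators).** *The graph $G_\Phi$ has maximum degree three and treewidth $O(q^{2k+r+1}\log q)$. Its number of nodes depends only on $q$ and the shape of $\Phi$, and lies between $q^d$ and $O(q^{d+2k+r}\log^2q)$. Membership in a cell and matching along an edge are defined by $\mathsf C^3$ formulas of rank $O(\log q)$ that also depend only on $q$ and the shape.*

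*Proof sketch.* Deleting a bit merges at most two nodes. Grouping nodes by the unscanned prefix of $a|_{X_j}$ arranges the graph along a tree with small parts. ∎

### 4.4 Expressive Power Study

A *frame* is a tuple of pairwise matching elements of $K_{h_1},\dots,K_{h_k}$. Every choice of addresses $x_1,\dots,x_k$ occurs in a frame, for instance with all $\xi_e=0$.

**Lemma 3 (Visibility of Zero Counts).** *There is a $\mathsf C^{k+1}$ formula of rank $O(\log q)$, depending only on $q$ and the shape, that holds at a frame with addresses $x_1,\dots,x_k$ exactly when $\Phi(\cdot,x_1,\dots,x_k)$ has $q^{d-1}$ zeros.*

*Proof sketch.* With $k+1$ variables, a formula can sweep a tunnel one row at a time and add up its charges. One interaction among all hubs then combines the tunnels as in (1). ∎

The next lemma is the core of the paper.

**Lemma 4 (Invisibility of Balanced Functions).** *If $\Phi$ and $\Psi$ are balanced local functions of the same shape, then $G_\Phi$ and $G_\Psi$ are $k$-FWL equivalent. Moreover, all frames of $G_\Phi$ have the same stable color.*

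*Proof sketch.* Duplicator translates addresses by a vector $\tau$. Spoiler needs $k$ pebbles to read a partial sum in tunnel $i$. His spare pebble lets him compare two addresses of one party, which exposes a discrete derivative of the data.

To keep this comparison and move again, he must release some other party $l$. Duplicator can then change $\tau$ on $X_l\setminus D_i$. The data in tunnel $i$ do not read these coordinates, while (M2) lets the mask absorb the derivative. Property (M3) undoes the side effects in the other tunnels. Balance is needed only when all $k+1$ hubs are pebbled. ∎

### 4.5 Computational Efficiency

**Theorem 5 (Reduction).** *Fix $r\ge2$, $k\ge2^{r+1}-1$ and $d$ as above. Put $s=(k+1)(d-1)$ and $c_0=2k+r+2$. From an $r$-uniform hypergraph $\mathcal H$ on $\nu$ vertices, one can construct in deterministic time $O(\nu^{d+c_0})$ two unlabeled graphs $G,G'$ on $n\ge\nu^d$ nodes, of maximum degree three and treewidth $O(\nu^{c_0})$, such that:*

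1. *If $\mathcal H$ has no $s$-clique, then $G$ and $G'$ are $k$-FWL equivalent, and all frames of $G$ have the same stable color.*
2. *If $\mathcal H$ has an $s$-clique, then $k$-FWL separates $G$ and $G'$ within $O(\log n)$ rounds, and two frames of $G$ have different stable colors.*

*Proof sketch.* Reserve one coordinate $y_j$ of each party. Let $Q$ be a sum of $r$-ary terms in the other coordinates that vanishes exactly on cliques. Compare $\Phi=y_0Q+y_1+\dots+y_k$ with $\Psi=y_0+\dots+y_k$. The first is balanced exactly when $Q$ has no zero. ∎

**Theorem 6 (Optimality of the Exponent).** *Assume the 3-uniform hyperclique hypothesis, and let $k\ge15$ and $\varepsilon,\delta>0$. No randomized algorithm decides $k$-FWL equivalence of $n$-node graphs in time $O(n^{k+1-\varepsilon})$, even on unlabeled graphs of maximum degree three and treewidth at most $n^\delta$. The same holds for computing the stable partition of $V^k$ for one such graph.*

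*Proof sketch.* Apply Theorem 5 with $r=3$ and with $d$ large enough to make $c_0$ negligible. ∎

The choice $r=2$ covers every $k\ge7$, starting from clique detection in ordinary graphs. In this range, an $O(n^{k+1-\varepsilon})$ algorithm that is *combinatorial*, in the usual informal sense of avoiding fast matrix multiplication, would refute the combinatorial clique conjecture (see Abboud, Backurs, and Vassilevska Williams 2015).

## 5 Limitations, Future Work, and Conclusions

**Limitations:** Theorem 5 is unconditional, but Theorem 6 rests on an unproved hypothesis. We prove nothing for $k\le6$, and only a bound for combinatorial algorithms for $7\le k\le14$. Our separators grow with $n$, so savings at cut nodes or at separators of constant size remain possible.

The bound concerns methods that match $k$-FWL exactly. A strictly stronger test can be cheaper: isomorphism at degree three is decidable in $O(n^3\log n)$ time (Galil et al. 1987).

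**Future Work:** The main open case is small $k$. The threshold 15 comes from covering all triples of points by the fifteen planes of the binary projective space $\mathrm{PG}(3,2)$. Masks that protect more than half of the coordinates could lower it.

**Conclusions:** Under the hyperclique hypothesis, exact $k$-FWL has time complexity $n^{k+1\pm o(1)}$ for every $k\ge15$. Degree three and separators of size $n^\delta$ do not change this. At these orders, a method that saves a polynomial factor in the worst case and keeps every $k$-FWL distinction must also make distinctions that $k$-FWL does not.

## Appendix A: Proofs of Lemmas and Theorems

### Detailed Proof of Lemma 1

Fix $j<l$. Define an auxiliary graph on $I\setminus\{j,l\}$ by joining $i$ and $i'$ unless $f_i+f_{i'}$ equals $f_j$ or $f_l$, where these forms are defined. It has at least $g-3\ge5$ vertices, and each is nonadjacent to at most two others. Hence it is connected. Number its edges $p=0,1,\dots$; there are fewer than $g^2$.

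Let $p=ii'$ be an edge. In each of the parties $j$ and $l$, the pair $(f_i,f_{i'})$ takes each of its four values on exactly $g/4$ groups. For a party in $I$, this holds because its own form and $f_i,f_{i'}$ are linearly independent. Choose a $g\times g$ permutation matrix $C_p$ that matches groups of $j$ with value $(\alpha,\beta)$ to groups of $l$ with value $(\alpha+1,\beta+1)$.

Let $\Theta$ be the companion matrix of an irreducible polynomial of degree $m$ over $\mathbb F$. Exhaustive search finds one in time $O(q^d)$. Put
$$M_i^{jl}=\sum_{p\text{ incident to }i}C_p\otimes\Theta^p.$$
Each summand occurs for two indices, which gives (M1).

For coefficients $\alpha_i\in\mathbb F$,
$$\sum_i\alpha_iM_i^{jl}=\sum_{p=ii'}(\alpha_i+\alpha_{i'})\,C_p\otimes\Theta^p. \tag{2}$$
If the $\alpha_i$ are not all equal, some coefficient on the right is nonzero, by connectivity. The matrix polynomial $\sum_{p=ii'}(\alpha_i+\alpha_{i'})t^pC_p$ then has an invertible leading coefficient. Its determinant is therefore a nonzero polynomial of degree less than $g^3\le m$, and does not vanish at $\Theta$. Thus (2) is invertible as a matrix over the field $\mathbb F[\Theta]$, and hence over $\mathbb F$.

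It follows that, for $\Delta\ne0$, the annihilator of the image in (M3) consists exactly of the constant vectors. This proves (M3).

It also follows that each $M_i^{jl}$ is invertible. By the choice of the $C_p$, its columns in $X_l\setminus D_i$ vanish outside the rows $X_j\cap D_i$. Both sets have size $d/2$, so this square block is invertible. This proves (M2). The same arguments apply to the transposes. ∎

### Detailed Proof of Lemma 2

**Size and degree.** A cell has $q^{|S(v)|+|E(v)|-1}$ elements, a number between $q^d$ and $q^{d+r+2k}$. The first $b$ deletions in a chain remove one entry of $\xi$, which the cell equation determines. They therefore map the cell bijectively onto all strings of the remaining length. Every later deletion is two-to-one. Consequently:

$(\ast)$ *The projection from a cell onto one of its levels has fibers of equal size, and this size does not depend on the charges.*

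There are $O(\log q)$ levels, and marking adds $O(\log q)$ nodes per edge. This gives the size bounds.

A node in the first level of a chain has one neighbor in the next level and one or two among its copies. Any other chain node has one or two preimages and one further neighbor. All chain nodes thus have degree two or three, and marking keeps the maximum at three.

**Treewidth.** Take one binary tree of prefixes of bit strings of length $bd$ per party, and identify the roots. In the unmarked graph, assign each node of a chain of party $j$ to the unscanned prefix of $a|_{X_j}$. This is the whole string if no scan has begun.

Adjacent nodes are assigned to equal or adjacent prefixes. A node is determined by its level, its prefix, and the bits it retains of $a|_{Z(v)}$ and $\xi$. Each prefix therefore receives $O(q^{r+1+2k}\log q)$ nodes. Combining each part with its parent's part gives a tree decomposition. Subdivision and pendant paths do not increase a treewidth of at least two.

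**Definability.** The only leaves of $G_\Phi$ are the ends of pendant paths. A node carries a pendant path of length $t$ exactly when it has degree three and reaches a leaf by a non-backtracking walk of length $t$ whose inner nodes have degree two. A node lies in level $t$ exactly when it has degree at least two and all its neighbors carry pendant paths of length $t$.

Two cell elements match along $e$ exactly when they are joined by a walk through the prescribed sequence of levels, down one chain of $e$ and up the other. All these conditions describe walks of length $O(\log q)$. They can be written with three variables and rank $O(\log q)$. ∎

### Detailed Proof of Lemma 3

For elements of the $k$ hubs of tunnel $i$, let $\varphi_i$ state that one can choose an element in every other cell of the tunnel so that all its row edges and all edges in its non-hub columns match.

To express $\varphi_i$, suppose that a formula with $k$ free variables describes the choices in column $t$ that extend to columns $1,\dots,t$. Introduce the spare variable for the next cell in one row, require it to match that row's current variable, and quantify the latter existentially. Repeat this for all rows, then add the matching conditions inside the new column unless it consists of hubs. With Lemma 2, this uses $k+1$ variables and rank $O(\log q)$.

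Let $x$ collect the hub addresses. In any matching choice, row edges keep $x_j$ constant along row $j$. Column edges force each coordinate of $Z(v)$ to have the value given by its owner. Thus every address is a restriction of $x$. Adding the cell equations gives
$$\sum_{j\ne i}\xi_{e_{ij}}=F_i(x), \tag{3}$$
where $e_{ij}$ is the last edge of row $j$. Conversely, the tunnel without its hubs is connected, so under (3) the cell equations can be solved along a spanning tree. Hence $\varphi_i$ is equivalent to (3).

Now fix a frame, and count the elements of $K_{h_0}$ that match it and satisfy every $\varphi_i$. Given $x_0$, matching determines $\xi$ on the clique edges of $h_0$, and (3) determines it on the row edges. Add the equations of all $k+1$ hubs. By (1) and (3), the equation of $h_0$ holds exactly when $\Phi(x)=0$. The count is therefore the number of zeros of $\Phi(\cdot,x_1,\dots,x_k)$, and counting quantifiers complete the formula. ∎

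### Detailed Proof of Lemma 4

Write $\mu_v,K_v,F_i$ for the objects built from $\Phi$, and $\mu'_v,K'_v,F'_i$ for those built from $\Psi$. Steps 1–5 construct a strategy on cells. Step 6 transfers it to the graphs.

#### Step 1: States

A *site* is a pair $\sigma=(v,a)$ with $a\in\mathbb F^{S(v)}$. If $v$ belongs to party $j$, we call $a|_{X_j}$ the site's *own vector*. The site *pins* the coordinates in $S(v)$. For each $e\in E(v)$, it *holds* a formal variable $\eta(e,a|_{Z(e)})$, abbreviated $\eta(e,a)$.

A *cut* $C$ is the set of $k$ row edges between two consecutive columns of a tunnel $i$, where the second column may be the hubs. Its edges have a common set $Z(e)=Z(C)$. Let $L(C)$ be the set of vertices in all columns before the cut.

A *crew* of $C$ consists of $k$ sites $(\sigma_e)_{e\in C}$, with $\sigma_e$ at an end of $e$, whose addresses agree on $Z(C)$. Their own vectors form an assignment $x$ to $X\setminus X_i$. This assignment agrees with their addresses on $Z(C)$, because each coordinate of $Z(C)$ has its owner in the crew.

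A *state* consists of a family of at most $k+1$ sites, possibly with repetitions, a *shift* $\tau\in\mathbb F^X$, and *offsets* $o(\sigma,e)\in\mathbb F$. Every site $\sigma=(v,a)$ and every crew in the family must satisfy
$$\sum_{e\in E(v)}o(\sigma,e)=\mu_v(a)+\mu'_v(a+\tau), \tag{V}$$
$$\sum_{e\in C}o(\sigma_e,e)=\sum_{v\in L(C)}\big(\mu_v(x)+\mu'_v(x+\tau)\big). \tag{C}$$
These equations read $\tau$ only on pinned coordinates. We identify states that differ only in $\tau$ on unpinned coordinates. Deleting sites from a state leaves a state.

#### Step 2: Regular states

We define flows $\gamma^\tau_e(a)$ that compensate for translating the masks. Consider a mask term $\alpha x_cx_{c'}$ with $c\in X_j$ and $c'\in X_l$, charged at a vertex $v$ in row $j$.

- Send $\alpha\tau_{c'}x_c$ along row $j$ from $v$ to $h_j$.
- Send $\alpha\tau_cx_{c'}$ along the column edge from $v$ to row $l$, and then along that row to $h_l$.

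Let $\gamma^\tau$ be the sum of these flows over all mask terms. The value $\gamma^\tau_e(a)$ is linear in $\tau$ and depends on $a$ only through $a|_{S(e)}$.

Call a vertex, or a site on it, *late* if the vertex is a hub or lies in a column of a data term. At a late vertex of party $j$, the flow vanishes on clique edges. On a row edge of tunnel $i$ at that vertex,
$$\gamma_e^\tau(x)=x_j^{\top}\sum_lM_i^{jl}\tau_l. \tag{4}$$

Put
$$\rho_v(a)=\mu_v(a)+\mu'_v(a+\tau)+\sum_{e\in E(v)}\gamma^\tau_e(a),\qquad R_C(x)=\sum_{v\in L(C)}\rho_v(x).$$
At a vertex charged with a mask term, $\rho_v$ is the constant $\alpha\tau_c\tau_{c'}$. At one charged with a data term, it depends only on $a$ and $\tau$ restricted to $Z(v)$. It vanishes elsewhere, and at hubs this follows from (M1). Thus, for a cut $C$ in tunnel $i$:

**(R)** *$R_C(x)$ depends on $x$ only through $x|_{D_i}$. It is constant unless both columns of $C$ are late. Changing $\tau$ outside $D_i$ changes it only by a constant.*

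A *representation* of a state is a choice of $\tau$ and of values for the variables $\eta$ such that, for each site $\sigma=(v,a)$ and each $e\in E(v)$,
$$o(\sigma,e)=\gamma_e^\tau(a)+\eta(e,a)+[\sigma=\pi']\,\lambda(e). \tag{5}$$
The last term is the *residue*. Here $\pi'$ is one distinguished late site, of some party $j$, and $\lambda\in\mathbb F^{I\setminus\{j\}}$ has sum zero. We put $\lambda(e)=\lambda_i$ on row edges of tunnel $i$, and $\lambda(e)=0$ on clique edges. A state is *regular* if it has a representation with no residue.

The residue sums to zero over the edges of $\pi'$. Also, the flow $\gamma^\tau$ across a cut $C$ is the sum of its divergences over $L(C)$. Under (5), conditions (V) and (C) are therefore equivalent to
$$\sum_{e\in E(v)}\eta(e,a)=\rho_v(a), \tag{V$'$}$$
$$\sum_{e\in C}\eta(e,x)=R_C(x)+[\pi'\text{ is in the crew}]\,\lambda_i. \tag{C$'$}$$
Call the right side of (C$'$) the crew's *demand*. Among at most $k+1$ sites, two crews of the same cut share a site, so their equations have the same left side.

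#### Step 3: Adding a site

**Claim A.** *Let $P$ be a state with at most $k$ sites, and let $P^+$ be the family obtained by adding a site $\sigma=(v,a)$. Fix a representation of $P$, allowing $\pi'=\sigma$. Suppose that $P^+$ does not occupy all $k+1$ hubs, and that any two crews of the same cut in $P^+$ have equal demands. Then the variables not held by $P$ can be chosen so that (5) defines a state on $P^+$.*

*Proof.* Consider a row edge $e$ at $v$ whose cut has a crew containing $\sigma$. If a site of $P$ holds $\eta(e,a)$, substitute that site for $\sigma$. This gives a crew in $P$ with the same equation, so the equation already holds. Otherwise choose $\eta(e,a)$ to meet the demand. Different row edges at $v$ lie in different cuts, so this establishes (C$'$) throughout $P^+$.

It remains to establish (V$'$) at $\sigma$. If $\sigma$ has a clique-edge variable that $P$ does not hold, solve for it; it occurs in no other equation. If $P$ has a site on $v$ that agrees with $a$ on $Z(v)$, then that site has the same equation.

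In the remaining case, every neighbor of $v$ along a clique edge carries a site of $P$ that agrees with $a$ on $Z(v)$. By assumption, $v$ is then not a hub. These $k-1$ sites and $\sigma$ form a crew of both cuts next to their column. Add the two crew equations, in which any residue terms cancel, to the $k-1$ vertex equations. The result is (V$'$) at $\sigma$. In the first column there is only one adjacent cut and no late site, so the same calculation applies. ∎

#### Step 4: Changing the shift

**Claim B.** *Suppose that all sites of a state are late, party $j$ has exactly two sites $\pi,\pi'$, and every other party has at most one. Let $\Delta$ be the difference of the own vectors of $\pi$ and $\pi'$. Suppose the state has a representation with shift $\tau$ and residue $\lambda$ at $\pi'$. If $\zeta\in\mathbb F^X$ vanishes on pinned coordinates, then the same state has a representation with shift $\tau+\zeta$ and residue*
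$$\lambda_i+\Delta^{\top}\sum_lM_i^{jl}\zeta_l\qquad(i\in I\setminus\{j\}). \tag{6}$$

*Proof.* We must absorb $\gamma^\zeta$. For every party $j'$ that has a site, let $x_{j'}$ be that site's own vector, using $\pi$ for party $j$. Add the constant $x_{j'}^{\top}\sum_lM_i^{j'l}\zeta_l$ to all variables on row $j'$ of tunnel $i$, for every $i$.

Only sites of party $j'$ hold these variables. By (4), this cancels $\gamma^\zeta$ at every site except $\pi'$, where it leaves (6). The new residue has sum zero by (M1). ∎

#### Step 5: One move

**Claim C.** *Let $P$ be a regular state with at most $k$ sites, and let $v$ be a template vertex. For each address $a$, there is a state $P^+$ that extends $P$ by $\sigma=(v,a)$, with shift $\tau_a$, such that:*

- *every substate of $P^+$ with at most $k$ sites is regular;*
- *the map $a\mapsto a+\tau_a|_{S(v)}$ is a bijection.*

*Proof.* Fix a representation of $P$ with shift $\tau$ and no residue.

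**All hubs.** Suppose first that $v=h_l$ and $P$ occupies the other $k$ hubs. Let $x$ combine their addresses with $a$. Since $\Phi$ and $\Psi$ are balanced, we can choose $\tau_a$, equal to $\tau$ outside $X_l$, such that $a\mapsto a+\tau_a|_{X_l}$ is a bijection and
$$\Psi(x+\tau_a)=\Phi(x).$$
Give $\sigma$ its neighbors' offsets on clique edges. Determine its offset in each tunnel $i\ne l$ by (C). If $l\in I$, the crew of tunnel $l$ lies in $P$, so it already satisfies (C).

The sum of all offsets at all hubs is now $\sum_i(F_i(x)+F_i'(x+\tau_a))$, which is zero by (1). Since (V) holds at the other hubs, it holds at $\sigma$. The state is regular, because each row variable is held by only one site and the offsets agree on clique edges.

Assume from now on that we are not in this case. Say that $a$ causes a *conflict* if $P^+$ has two crews of one cut $C$, with assignments $x$ and $x'$, such that
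$$\kappa:=R_C(x)+R_C(x')\ne0.$$

**No conflict.** Take $\tau_a=\tau$. Claim A gives a regular state.

**Structure of a conflict.** Let $C$ lie in tunnel $i$. The two crews cover all $k+1$ sites. So party $i$ has no site, one party $j$ has two sites $\pi,\pi'$, and every other party has one. If $\sigma$ belongs to party $j$, take $\pi'=\sigma$. Otherwise fix the order of $\pi,\pi'$ independently of $a$.

By (R), all sites are late, and the difference $\Delta$ of the own vectors of $\pi$ and $\pi'$ is nonzero on $D_i$. Late sites in tunnel $i$ have $Z(\cdot)\subseteq D_i$. Therefore:

$(\dagger)$ *A site of $P^+$ pins no coordinate outside $D_i$ other than those of its own party.*

Every cut with two crews has the same value $\kappa$. Indeed, if there is a second such cut, then all sites lie in the single column between the two cuts. Either this column has $Z(\cdot)=\emptyset$, or one of the two cuts has $Z(\cdot)$ equal to the column's scope. In both cases $x$ and $x'$ agree on the column's set $Z(\cdot)$, so the column contributes equally to $R(x)$ and $R(x')$.

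Consequently, a residue at $\pi'$ with $\lambda_i=\kappa$ equalizes all demands, and Claim A applies. We obtain such a residue in one of two ways.

*(a) The new site belongs to party $j$.* Keep $\tau_a=\tau$, and choose any $\lambda$ with sum zero and $\lambda_i=\kappa$. Since $\pi'=\sigma$, this does not affect $P$.

*(b) The new site belongs to a party $l\ne j$.* By (M2), there is a coordinate $c\in X_l\setminus D_i$ with $(\Delta^{\top}M_i^{jl})_c\ne0$. We choose $c$ depending only on $P$ and $v$, which already determine $i$, $j$ and $\Delta$. Let $\zeta(a)$ be supported on $c$ and satisfy
$$\Delta^{\top}M_i^{jl}\zeta(a)=\kappa.$$
By $(\dagger)$, the coordinate $c$ is not pinned by $P$. Claim B represents $P$ with shift $\tau_a=\tau+\zeta(a)$ and a residue with $\lambda_i=\kappa$. By (R), the new shift leaves $\kappa$ unchanged.

**Bijectivity.** If (b) never occurs for $v$, the address map is a translation. Otherwise, put $\zeta(a)=0$ for addresses that cause no conflict. Both the existence of a conflict and the value of $\kappa$ depend only on the coordinates of $a$ in $D_i$. The vector $\zeta(a)$ is supported outside $D_i$. Hence $a\mapsto a+\tau+\zeta(a)$ is a bijection.

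**Restoring regularity.** After a conflict, delete any one site of $P^+$.

- If we delete $\pi'$, the residue disappears.
- If we delete $\pi$, add $\lambda(e)$ to all variables on each row edge $e$ of party $j$. This absorbs the residue, because $\pi'$ is the only remaining site of that party.
- If we delete the site of a party $l'\ne j$, then by $(\dagger)$ and (D1) all of $X_{l'}\setminus D_i$ and all of $X_i$ are unpinned. Use Claim B and (M2), with $\zeta$ supported on $X_{l'}\setminus D_i$, to make $\lambda_i=0$. The remaining residue is a vector on $I\setminus\{i,j\}$ with sum zero. Use Claim B and (M3), with $\zeta$ supported on $X_i$, to make it zero. This second change leaves $\lambda_i=0$, since $M_i^{ji}=0$.

Substates of regular states are regular, which completes the claim. ∎

#### Step 6: Playing on the graphs

By (V), a site $\sigma=(v,a)$ in a state defines a bijection
$$(a,\xi)\longmapsto\big(a+\tau,\ \xi+o(\sigma,\cdot)\big) \tag{7}$$
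from the elements of $K_v$ with address $a$ to the elements of $K'_v$ with address $a+\tau$.

Suppose that two sites lie at the same end or at opposite ends of $e$, and that their addresses agree on $S(e)$. They then have equal offsets on $e$, because they lie in a regular substate and (5) applies. Hence (7) preserves both equality and inequality of labels on $e$.

The same is true of the projection to any level of a chain $(v,e)$. A level in the first phase retains the entire address, and equal addresses have equal offsets. A level in the second phase retains $\xi_e$ and a set of address bits that includes all of $S(e)$. In both cases, translation preserves equality of the retained address bits, since addition is bitwise.

Each node added during marking belongs to a copy of an existing level. So the nodes of $G_\Phi$ split into classes, each the image of a cell under one of these projections. Equality and adjacency of two nodes are determined by their classes and by the agreement of representatives under such a projection. The same rules define $G_\Psi$.

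Duplicator maintains a state with one site per pebble, in which every substate of at most $k$ sites is regular. Each pebbled pair of nodes is represented by cell elements related by (7). By the preceding paragraphs, the pebbles then define a partial isomorphism.

When Spoiler picks up a pair, the remaining state is regular. Claim C and (7) give a bijection $K_v\to K'_v$ for every $v$. For each class of nodes, project this bijection to a bipartite multigraph between that class in $G_\Phi$ and that class in $G_\Psi$. By $(\ast)$ the multigraph is regular, so it has a perfect matching. Duplicator plays these matchings and records the cell elements behind the pair that Spoiler selects. This maintains her invariant.

The empty state is regular, so (F1) gives the equivalence of $G_\Phi$ and $G_\Psi$.

Finally, take $\Psi=\Phi$ and two frames. Define $\tau$ and the offsets by their differences. Condition (V) holds because hub charges are zero. There is no crew, since every tunnel contains party $0$. The state is regular, since each row variable is held only once and the offsets agree on clique edges. Duplicator therefore wins from this position, and the two frames have the same stable color. ∎

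### Detailed Proof of Theorem 5

Let $q=2^b$ be least with $q\ge\nu$ and $b\ge\binom sr$. Then $q=O(\nu)$. Identify the vertices of $\mathcal H$ with elements of $\mathbb F$.

Reserve one coordinate $y_j$ of each party, taking $y_0$ of type $0$. Exactly $s$ coordinates remain. For each $r$-set $A$ of them, let $Q_A(x)=0$ if $x|_A$ lists the $r$ distinct vertices of a hyperedge, and let $Q_A(x)=1$ otherwise. Choose elements $\beta_A\in\mathbb F$ that are linearly independent over $\mathbb F_2$, and put $Q=\sum_A\beta_AQ_A$. Then $Q(x)=0$ exactly when the $s$ coordinates list an $s$-clique.

Define
$$\Phi=\sum_A\beta_A\,y_0\,Q_A+y_1+\dots+y_k,\qquad \Psi=y_0+y_1+\dots+y_k.$$
By (D2), both are local functions. Adding zero terms gives them the same shape. Let $G=G_\Phi$ and $G'=G_\Psi$. Each level can be listed in time linear in the size of its cell, up to logarithmic factors. The bounds on time, size, degree and treewidth then follow from Lemmas 1 and 2.

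If $\mathcal H$ has no $s$-clique, then $Q$ never vanishes. Both functions are then bijective in each $y_j$ when all other coordinates are fixed, so both are balanced. Lemma 4 gives statement 1.

If $\mathcal H$ has an $s$-clique, choose the unreserved coordinates outside $X_0$ so that $Q$ has $z>0$ zeros in the unreserved coordinates of $X_0$. The number of zeros of $\Phi$ in $x_0$ is then
$$q^{d-1}+(q-1)z\quad\text{if }y_1+\dots+y_k=0,\qquad q^{d-1}-z\quad\text{otherwise}.$$
For $\Psi$ this number is always $q^{d-1}$. So the sentence stating that every frame satisfies the formula of Lemma 3 holds in $G'$ and fails in $G$. It has rank $O(\log n)$, and (F2) applies.

The formula of Lemma 3 can test for any prescribed count, by the same proof. The two counts above differ, so two frames of $G$ have different stable colors. Both frames can be taken with all $\xi_e=0$. ∎

### Detailed Proof of Theorem 6

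We may assume $\varepsilon\le1$. Apply Theorem 5 with $r=3$, which is allowed because $k\ge15$. Choose $d$ so large that
$$\delta d>c_0\qquad\text{and}\qquad\varepsilon d\ge(c_0+1)(k+1)+1.$$
For large $\nu$, the graphs have treewidth at most $n^\delta$.

An $O(n^{k+1-\varepsilon})$ equivalence test would decide whether $\mathcal H$ has an $s$-clique in time $O(\nu^{(d+c_0)(k+1-\varepsilon)})$, including the construction. The exponent satisfies
$$(d+c_0)(k+1-\varepsilon)\le s+(c_0+1)(k+1)-\varepsilon d\le s-1,$$
which contradicts the hypothesis.

For the stable partition, run the assumed algorithm on $G$ alone. Then check whether the $q^{kd}\le n^k$ frames with all $\xi_e=0$ lie in one class. By Theorem 5 and its proof, they do exactly when $\mathcal H$ has no $s$-clique. This gives the same contradiction. ∎
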